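# Federated Learning with Convex Constraints: Optimal Residual Rates Beyond Nesterov and Halpern

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Peng and Sun find an approximate KKT point of a convex constrained federated learning (FL) problem in $\widetilde{\mathcal O}(\epsilon^{-2})$ communication rounds. They measure the residual by its largest entry, while smoothness and distances are Euclidean. We determine the first-order complexity of this task. It is polynomially smaller than the classical optimal rates suggest, even without constraints.

After $T$ evaluations, the largest entry of the gradient of a smooth convex function can be made $\mathcal O(T^{-5/2})$, compared with the accelerated rate $T^{-2}$. For Lipschitz monotone inclusions and nonexpansive fixed-point problems we obtain $\mathcal O(T^{-3/2})$, compared with Halpern's rate $T^{-1}$. For constrained FL with stationarity tolerance $\epsilon_1$ and feasibility tolerance $\epsilon_2$, the optimal number of rounds is $\Theta(\epsilon_1^{-2/5}+\epsilon_2^{-1/2})$. Under Slater's condition, the dependence on $\epsilon_2$ becomes logarithmic. The polynomial rates are dimension-free and match our lower bounds up to absolute constants.

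**Keywords:** Federated learning, convex constraints, Chebyshev norm, oracle complexity, monotone inclusions, cutting planes

**Mathematics Subject Classification:** 90C25, 90C60, 47H05, 68W15

## 1 Introduction

In FL, a server trains a model on data that remain with the clients, and the main cost is the number of exchanges between them. When clients also impose requirements, such as a cap on a local false-negative rate, progress is naturally measured by the KKT residual. Numerical solvers commonly test this residual entry by entry. Complexity theory usually bounds its Euclidean norm instead. We show that this substitution changes the exponent of the complexity.

### 1.1 Entrywise optimality for constrained federated learning

We study the problem of He, Peng and Sun [1]:

$$
\boxed{\ \min_{w\in\mathbb R^d}\ \Phi(w):=\sum_{i=1}^n f_i(w)+h(w)\quad\text{s.t.}\quad c_i(w)\le0,\quad 0\le i\le n.\ }\tag{1}
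$$

Client $i\ge1$ holds $f_i$ and $c_i:\mathbb R^d\to\mathbb R^{m_i}$. The server holds $h$ and $c_0$.

**Assumption 1.** Each $f_i$ and each component of each $c_i$ is convex and continuously differentiable, and $h$ is proper, closed and convex. Problem (1) has a KKT pair $(w^*,\mu^*)$.

The method of [1] makes every entry of the KKT residual at most $\epsilon$ in $\widetilde{\mathcal O}(\epsilon^{-2})$ rounds. That paper leaves the study of stringent communication budgets to future work. One would expect the limit to be $\epsilon^{-1/2}$, the cost of making a gradient small in the unconstrained case. However, the worst-case residuals behind that lower bound spread over many coordinates, so their individual entries are much smaller. The question is whether an algorithm can force such spreading on every instance.

### 1.2 Our contributions

We show that **spreading the residual over $k$ coordinates costs only $\mathcal O(k)$ extra evaluations**. Let $T$ be the optimal Euclidean complexity of reaching $\|r\|_2\le\rho$. With $\mathcal O(T+k)$ evaluations, we obtain both $\|r\|_2\le\rho$ and $\|r\|_\infty\le\rho/\sqrt k$. Below, $L$ is a Euclidean Lipschitz constant and $R$ bounds the Euclidean distance to a solution.

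- **Smooth convex minimization.** With $\mathcal O(T)$ gradients we find one point satisfying $\|\nabla f\|_q\le LR\,T^{-5/2+1/q}$ for all $q\in[2,\infty]$ (Theorem 2).
- **Constrained FL.** The criterion of [1] is met in $\mathcal O(\epsilon_1^{-2/5}+\epsilon_2^{-1/2})$ rounds, and in $\mathcal O(\epsilon_1^{-2/5}+\log(1/\epsilon_2))$ rounds under Slater's condition (Theorem 3).
- **Monotone inclusions.** We obtain the residual $LR\,T^{-3/2+1/q}$ in $\ell_q$ (Theorem 7). As a result, $\mathcal O(\epsilon^{-2/3})$ proximal augmented Lagrangian (AL) subproblems suffice for (1), in place of $\mathcal O(\epsilon^{-2})$ (Corollary 8).
- **Lower bounds.** The rates of Theorems 2, 3(a) and 7 are optimal (Theorem 9). Moreover, attaining $T^{-5/2}$ requires outputs at distance $\Omega(R\sqrt T)$ from the starting point. Methods that stay within $\mathcal O(R)$ cannot improve on $T^{-2}$.

The upper bounds extend to every norm, with a factor equal to the expected norm of a Gaussian vector. We count evaluations and rounds, and do not count arithmetic at the server.

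### 1.3 Related work

**Constrained and federated optimization.** The AL method of Lu and Zhou [2] reaches a Euclidean KKT residual $\epsilon$ with $\widetilde{\mathcal O}(\epsilon^{-1})$ first-order iterations. Using constraint Jacobians, Zhang and Lan [3] obtain objective error and violation $\epsilon$ with $\mathcal O(\epsilon^{-1/2})$ evaluations. Federated methods after [1] include [4, 5].

**Making residuals small.** The optimal Euclidean rates are $T^{-2}$ for smooth convex functions [6, 7, 8] and $T^{-1}$ for monotone and fixed-point problems [9, 10, 11]. To our knowledge, these were also the best bounds for the Chebyshev residual on the same classes. Diakonikolas and Guzmán [12] treat other norms, with smoothness and distance measured in the norm dual to that of the residual.

**Mismatched norms.** The closest work is by Bullins, Guzmán, Martínez-Rubio and Molina [13], on a question raised in [14]. They minimize Euclidean-Lipschitz convex functions over the $\ell_1$ ball at rate $\widetilde{\mathcal O}(1/T)$. That result concerns function values over a small domain. Ours concern residuals and assume only a Euclidean bound on the solution. For bilinear games with a simplex player, the complexity $\widetilde\Theta(\epsilon^{-2/3})$ is established in [15, 16]. Theorem 7 has the same exponent but applies to nonlinear monotone operators.

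**Techniques.** Our cutting procedure combines the center-of-gravity method [17] with a PAC-Bayes margin argument [18]. Gaussian width plays a related role in chasing nested convex bodies [19]. Our descent step is modeled on accelerated level methods [20]. The outer loop combines Ekeland's principle [21] with recursive regularization [22, 8]. The monotone version uses Tseng's step [23], accuracy certificates [24] and the idea of operator enlargements [25]. The lower bounds adapt the chains of [6, 26, 27].

## 2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for its unit ball. Let $f=\sum_i f_i$ and $\Phi^*=\Phi(w^*)$. Stack all constraints as $c=(c^1,\dots,c^m)$, and let $\nu(w)=\max\{0,c^1(w),\dots,c^m(w)\}$. Normal cones are denoted by $\mathcal N$. In formal statements, $\mathcal O(\cdot)$ hides only absolute constants.

**Definition 1** ([1]). A pair $(w,\mu)\in\operatorname{dom}h\times\mathbb R^m_+$ is *$(\epsilon_1,\epsilon_2)$-optimal* if

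$$
\operatorname{dist}_\infty\big(0,\nabla f(w)+\partial h(w)+\nabla c(w)\mu\big)\le\epsilon_1,\qquad
\operatorname{dist}_\infty\big(c(w),\mathcal N_{\mathbb R^m_+}(\mu)\big)\le\epsilon_2 .
$$

**The target set.** Let $Q$ be the unit ball of a norm $\|\cdot\|_Q$, with polar $Q^\circ$. Call $Q$ *admissible* if either $Q=[-1,1]^d$ or $\mathbb E\|g\|_Q\le1$ for a standard Gaussian vector $g$. For admissible $Q$ and $k\ge1$, define

$$
G=\mathbb B\cap k^{-1/2}Q,\qquad
N(v)=\max_{a\in G}\langle a,v\rangle=\min_{v'+v''=v}\big\{\|v'\|+k^{-1/2}\|v''\|_{Q^\circ}\big\}.\tag{2}
$$

The last equality is the formula for the support function of an intersection.

Every admissible $Q$ contains $\frac12\mathbb B$. In the Gaussian case this holds because $\sqrt{2/\pi}\,\|a\|=\mathbb E|\langle a,g\rangle|\le1$ for $a\in Q^\circ$. Hence

$$
(2\sqrt k)^{-1}\mathbb B\subseteq G,\qquad N(v)\le\|v\|\le2\sqrt k\,N(v).\tag{3}
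$$

Every $a\in\partial N(v)$ belongs to $G$ and satisfies $\langle a,v\rangle=N(v)$.

Our algorithms produce a residual $r\in\rho G$. For the cube, interpolation gives

$$
\|r\|_q\le\rho\,k^{1/q-1/2},\qquad 2\le q\le\infty.\tag{4}
$$

For an arbitrary norm $\|\cdot\|_X$, choosing $Q=\{v:\|v\|_X\le\mathbb E\|g\|_X\}$ gives $\|r\|_X\le\rho\,\mathbb E\|g\|_X/\sqrt k$.

**The schedule.** Given $0<\rho\le LR$, set

$$
\rho_s=2^{-s-1}\rho,\qquad D_s=4^{1-s}R,\qquad \Delta_s=\rho_{s+1}D_{s+1}=8^{-s}\rho R/4.\tag{5}
$$

Then $\sum_{s\ge1}\rho_s=\rho/2$. Let $S_0$ be the least positive integer with $\Delta_{S_0}\le\rho^2/(288kL)$, so that $S_0=\mathcal O(\log(2kLR/\rho))$.

We use two published facts.

- **Grünbaum's inequality** [28]. A log-concave probability distribution gives mass at least $1/e$ to every closed halfspace containing its mean.
- **Vitale's inequality** [29]. For compact $C\subset\mathbb R^d$,
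$$
\log\mathbb E\exp\max_{a\in C}\big(\langle a,g\rangle-\tfrac12\|a\|^2\big)\le\mathbb E\max_{a\in C}\langle a,g\rangle .
$$

## 3 A recursively regularized FL algorithm for solving (1)

**Assumption 2.** The gradient of $f$ is $L_f$-Lipschitz and each $\nabla c^j$ is $L_c$-Lipschitz. The server knows $w^0$ and positive numbers $R,\Lambda,L$ with

$$
\|w^*-w^0\|\le R,\qquad\|\mu^*\|_1\le\Lambda,\qquad L_f+2\Lambda L_c\le L .
$$

### 3.1 Algorithm description

Let $\varphi(u)=\max\{\langle\mu,u\rangle:\mu\ge0,\ \|\mu\|_1\le2\Lambda\}$. We use the exact penalty $P=\Phi+\varphi\circ c=\Phi+2\Lambda\nu$. After one round at a point $y$, the server knows the convex model

$$
P_y(w)=f(y)+\langle\nabla f(y),w-y\rangle+h(w)+\varphi\big(c(y)+\nabla c(y)^\top(w-y)\big).
$$

Let $\Psi$ be $P$ plus a known finite convex function, and let $\Psi_y$ be $P_y$ plus the same function. Convexity and smoothness give

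$$
\Psi_y(w)\le\Psi(w)\le\Psi_y(w)+\tfrac L2\|w-y\|^2.\tag{6}
$$

The algorithm repeatedly adds a multiple of $N$ centered at the current point. The subgradients of these terms lie in multiples of $G$, which gives the final residual its shape. Each term also confines the next minimizer to an $N$-ball. Such a ball can have Euclidean radius of order $\sqrt k$ times its nominal radius. The solver Descent of Section 4 searches it at little more than the Euclidean cost.

> **Algorithm 1.** Input: $T,k\ge1$, an admissible $Q$, and $S\ge S_0$, where $\rho=LR/T^2$.
>
> 1. Let $U_0=w^0+R\mathbb B$. Let $x$ minimize $P_{w^0}+\frac L2\|\cdot-w^0\|^2$ over $U_0$, with minimum value $V$.
> 2. Let $J\ge0$ be the least integer with $8^{J+1}\Delta_0\ge LR^2/2$. For $j=J,\dots,0$, set $(x,V)\leftarrow\mathrm{Descent}(P,U_0,R,8^j\Delta_0,x,V)$. Then put $x_0=x$ and $\Psi^0=P$.
> 3. For $s=1,\dots,S$, define
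> $$\Psi^s=\Psi^{s-1}+\rho_sN(\cdot-x_{s-1}),\qquad U_s=\{v:N(v-x_{s-1})\le D_s\},$$
> and set $(x_s,V)\leftarrow\mathrm{Descent}(\Psi^s,U_s,D_s,\Delta_s,x_{s-1},V)$.
> 4. Let $w$ minimize $\Psi^S_{x_S}+L\|\cdot-x_S\|^2$. Output $w$ and a subgradient $\mu$ of $\varphi$ for which the optimality condition of this problem holds.

### 3.2 Complexity analysis

Both theorems of this subsection are proved in Appendix A.

**Theorem 2 (output of Algorithm 1).** Under Assumptions 1 and 2, the output admits a residual $r\in\nabla f(w)+\partial h(w)+\nabla c(w)\mu$ such that

$$
r\in\frac{LR}{T^2}\,G,\qquad
\operatorname{dist}_\infty\big(c(w),\mathcal N_{\mathbb R^m_+}(\mu)\big)=\nu(w)\le\frac{LR^2}{4\Lambda T^2},\qquad
|\Phi(w)-\Phi^*|\le\frac{LR^2}{4T^2}.
$$

The algorithm uses $\mathcal O(T+\sqrt{kT}+S)$ rounds, which is $\mathcal O(T+k)$ when $S=S_0$. All evaluation points and the output $w$ lie within $\mathcal O(\sqrt kR)$ of $w^0$.

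For the cube and $k=T$, (4) gives $\|r\|_q\le LR\,T^{-5/2+1/q}$ after $\mathcal O(T)$ rounds. Unconstrained minimization is the special case $h=0$, $c\equiv-1$.

**Theorem 3 (complexity of constrained FL).** Suppose that Assumptions 1 and 2 hold.

(a) An $(\epsilon_1,\epsilon_2)$-optimal pair can be found in

$$
\mathcal O\Big(1+\Big(\frac{LR}{\epsilon_1}\Big)^{2/5}+\Big(\frac{LR^2}{\Lambda\epsilon_2}\Big)^{1/2}\Big)\quad\text{rounds.}
$$

(b) Suppose also that, for a known $\eta>0$, some $\hat w\in w^0+R\mathbb B$ satisfies $\max_jc^j(\hat w)\le-\eta$ and $\Phi(\hat w)-\Phi^*\le\Lambda\eta$. The point $\hat w$ need not be known. Then the number of rounds is

$$
\mathcal O\Big(\Big(\frac{LR}{\epsilon_1}\Big)^{2/5}+\Big(\frac{LR^2}{\Lambda\eta}\Big)^{1/2}+\log\Big(2+\frac\eta{\epsilon_2}\Big)\Big).
$$

Under Slater's condition, the hypothesis of (b) holds once $R$ and $\Lambda$ are large enough.

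**Remark 4.** As in [1], locally Lipschitz gradients suffice, provided the solution set of (1) is bounded. Take $L_f,L_c$ on the $3R$-neighborhood of the compact set $\{P\le\Phi^*+1\}$. Then Theorem 2 holds whenever $k\le T$ and $\Delta_0\le1$, so the rates in Theorem 3 are unchanged. Appendix A.3 verifies this.

### 3.3 Communication overheads

In each round the server broadcasts one point. Client $i$ returns $m_i+1$ function values and $m_i+1$ gradients, whereas the method of [1] returns one vector and one scalar. In the Neyman–Pearson and fairness models of [1], $m_i\le2$, so the message sizes differ by a constant factor.

## 4 A cutting-plane solver for the subproblems

### 4.1 Algorithm description

The first routine proposes points and receives a unit vector in reply to each. Its input is a margin $\gamma>0$ and a nonempty compact convex set $U\subseteq\{v:N(v-o)\le D\}$ with a given center $o$.

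For the cube, let $H(\xi)=\sum_l\psi(\xi_l)$, where $\psi(t)=t^2/2$ for $|t|\le1$ and $\psi(t)=|t|-1/2$ otherwise. For other admissible $Q$, let $H(\xi)=\frac12\operatorname{dist}\big(\xi,(8\sqrt kD/\gamma)Q^\circ\big)^2$.

> **Algorithm 2.** $\mathrm{Cut}(U,D,\gamma)$.
>
> Let $\pi_0$ be the probability density proportional to $\exp(-H(8(v-o)/\gamma))$, and let
> $$M=\big\lfloor256D^2/\gamma^2+64\sqrt k\,D/\gamma\big\rfloor+1 .$$
> For $j=1,\dots,M$:
>
> 1. Let $z_j$ be the mean of the distribution proportional to $\pi_{j-1}$.
> 2. If $\operatorname{dist}(z_j,U)>\gamma$, let $b_j$ be the unit vector along $z_j-\operatorname{proj}_U(z_j)$. Otherwise, propose $z_j$ and receive a unit vector $b_j$.
> 3. Set $\pi_j=\pi_{j-1}e^{-\ell_j}$, where $\ell_j(v)=[1+\langle b_j,v-z_j\rangle/\gamma]_+$.

The second routine keeps a point $x$ and an upper bound $V$ on its value. Each round either lowers $V$ or supplies a reply to Cut.

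> **Algorithm 3.** $\mathrm{Descent}(\Psi,U,D,\Delta,x,V)$.
>
> Put $t=\sqrt{LD^2/\Delta}$, $\alpha=\min\{1,1/t\}$ and $\gamma=D/\sqrt t$. Start $\mathrm{Cut}(U,D,\gamma)$. While it has an unanswered proposal $z$:
>
> 1. Obtain the model at $y=(1-\alpha)x+\alpha z$ and form
> $$W=\{v\in U:\Psi_y((1-\alpha)x+\alpha v)\le V-\alpha\Delta\}.$$
> 2. If $W$ is empty, leave the loop. Otherwise let $v=\operatorname{proj}_W(z)$.
> 3. If $\|z-v\|\le\gamma$, set $x\leftarrow(1-\alpha)x+\alpha v$ and $V\leftarrow V-\alpha\Delta/2$. Otherwise, reply with $(z-v)/\|z-v\|$.
>
> Return $(x,V)$.

### 4.2 Complexity analysis

The next two lemmas are proved in Appendix B.

**Lemma 5 (output of Algorithm 2).** Whatever the replies are, when Cut stops, every $u\in U$ satisfies $\langle b_j,z_j-u\rangle<\gamma$ for some proposed point $z_j$.

**Lemma 6 (complexity of Algorithm 3).** Suppose that (6) holds, that $U$ contains $x$ and a minimizer of $\Psi$, and that $\Psi(x)\le V\le\min\Psi+8\Delta$. Then Descent never increases $V$ and stops after $\mathcal O(1+t+\sqrt{kt})$ rounds. Its output satisfies $x\in U$ and $\Psi(x)\le V\le\min\Psi+\Delta$.

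## 5 An algorithm for monotone inclusions

Let $A=F+B$, where $F:\mathbb R^d\to\mathbb R^d$ is monotone and $L$-Lipschitz, and $B$ is a known maximal monotone operator. Suppose that $0\in A(z^*)$ and $\|z^*-x_0\|\le R$. We count evaluations of $F$.

### 5.1 Algorithm description

Function values are no longer available, so each stage ends with a weighted certificate. Write

$$
B_s=B+\sum_{l=1}^s\rho_l\,\partial N(\cdot-x_{l-1}),\qquad A_s=F+B_s .
$$

Since $N$ is finite everywhere, $B_s$ is maximal monotone. Define $\mathrm{Step}_s(z)=(y,a)$ by

$$
y=\Big(I+\frac{B_s}{2L}\Big)^{-1}\Big(z-\frac{F(z)}{2L}\Big),\qquad a=2L(z-y)-F(z)+F(y)\in A_s(y).
$$

> **Algorithm 4.** Input: $T,k\ge1$ and an admissible $Q$. Put $\rho=LR/T$ and $S=S_0$.
>
> For $s=1,\dots,S$:
>
> 1. Let $U_s=\{v:N(v-x_{s-1})\le4D_s\}$ and $\gamma_s=\frac23\sqrt{\Delta_s/L}$.
> 2. Run $\mathrm{Cut}(U_s,4D_s,\gamma_s)$. For each proposal $z_j$, compute $(y_j,a_j)=\mathrm{Step}_s(z_j)$ and reply with $a_j/\|a_j\|$, or with any unit vector if $a_j=0$.
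> 3. Choose a probability vector $p$ on the proposals that minimizes $\max_{v\in U_s}\sum_jp_j\langle a_j,y_j-v\rangle$. Set $x_s=\sum_jp_jy_j$.
>
> Output the point $y$ of $\mathrm{Step}_{S+1}(x_S)$.

### 5.2 Complexity analysis

The proofs for this subsection are in Appendix C.

**Theorem 7 (complexity of Algorithm 4).** Algorithm 4 makes $\mathcal O(T+k)$ evaluations, all within $\mathcal O(\sqrt kR)$ of $x_0$. Its output admits $r\in A(y)$ with $r\in(LR/T)\,G$. For the cube and $k=T$,

$$
\|r\|_q\le LR\,T^{-3/2+1/q},\qquad2\le q\le\infty .
$$

For a Euclidean nonexpansive map $\Sigma$, taking $F=I-\Sigma$ and $B=0$ gives $\|y-\Sigma(y)\|_\infty\le2R\,T^{-3/2}$.

**Corollary 8 (number of proximal AL subproblems).** Suppose that Assumption 1 holds and that a bound $R\ge\|(w^0,\mu^0)-(w^*,\mu^*)\|$ is known. For any $\beta>0$, an $(\epsilon,\epsilon)$-optimal pair can be found by exactly solving $\mathcal O(1+(R/(\beta\epsilon))^{2/3})$ problems of the form

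$$
\min_w\ \Phi(w)+\frac1{2\beta}\|[\bar\mu+\beta c(w)]_+\|^2+\frac1{2\beta}\|w-\bar w\|^2.\tag{7}
$$

## 6 Lower bounds

We consider methods that start at the origin and access functions through values and gradients, or operators through values. They may belong to either of two classes.

- **Class D.** The method is deterministic and uses one evaluation point per round, anywhere in $\mathbb R^d$.
- **Class R.** The method may be randomized and may send arbitrary messages. Each client may make $E$ adaptive local evaluations per round. All evaluation points and the output have norm at most $\bar R$. The numbers $E$ and $\bar R$ are arbitrary but independent of $d$.

Our algorithms meet the restrictions of both classes. Class R also covers methods with local training. The following theorem is proved in Appendix D.

**Theorem 9 (lower bounds).** There is an absolute constant $c_*>0$ with the following property. Fix $L,R,\Lambda>0$ and a $T$-round method in either class. For each item below, there are a dimension and an instance with these parameters on which the output $w$ satisfies the stated bound with probability at least $1/2$.

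(a) For an unconstrained problem with two clients, $\|\nabla f(w)\|_q\ge c_*LR\,T^{-5/2+1/q}$ for all $q\in[2,\infty]$.

(b) For a problem with $\Phi=0$ and two clients holding one constraint each, $\nu(w)\ge c_*LR^2/(\Lambda T^2)$.

(c) With one evaluation per round, for a monotone equation, $\|F(w)\|_q\ge c_*LR\,T^{-3/2+1/q}$ for all $q\in[2,\infty]$.

(d) With one evaluation per round and outputs of norm at most $R'\ge R$, for an unconstrained problem, $\|\nabla f(w)\|_\infty\ge c_*LR^2/(R'T^2)$.

Items (a) and (b) match the two terms of Theorem 3(a). Item (d) matches Theorem 2 for every $1\le k\le T$: gaining a factor $\sqrt k$ requires moving a distance of order $\sqrt kR$.

## 7 Concluding remarks

Testing residuals entry by entry improves the optimal first-order rates for smooth convex and monotone problems by exactly a factor $\sqrt T$. For constrained FL, the two tolerances of [1] therefore have different exponents, $2/5$ and $1/2$.

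Our algorithms ask the server to compute means of log-concave distributions. These can be approximated by sampling [28], but we have not analyzed a finite-precision implementation, and a method with cheap iterations would be valuable. Our lower bounds concern first-order access. Whether clients with unrestricted access to their own functions can reduce the number of rounds further is left open.

# Appendix

## A Proofs of the results in Section 3

### A.1 Proof of Theorem 2

Since $(w^*,\mu^*)$ is a KKT pair, $\Phi+\langle\mu^*,c\rangle\ge\Phi^*$ everywhere. Therefore

$$
\Phi\ge\Phi^*-\Lambda\nu,\qquad P\ge\Phi^*+\Lambda\nu,\qquad\min P=P(w^*)=\Phi^*.\tag{8}
$$

**The calls to Descent.** By (6) and $w^*\in U_0$, step 1 gives $P(x)\le V\le\Phi^*+LR^2/2$. By (3), $U_0$ lies in the $N$-ball of radius $R$ about $w^0$. Lemma 6 thus applies to each call in step 2 and yields

$$
P(x_0)\le V\le\Phi^*+\Delta_0 .
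$$

Suppose that $\Psi^{s-1}(x_{s-1})\le V\le\min\Psi^{s-1}+\Delta_{s-1}$ at the start of stage $s$. Then

$$
\Psi^s(x_{s-1})\le V\le\inf\Psi^s+8\Delta_s .
$$

Any $v$ with $\Psi^s(v)\le V$ satisfies $\rho_sN(v-x_{s-1})\le\Delta_{s-1}=\rho_sD_s$. Hence the closed function $\Psi^s$ attains its minimum in $U_s$, and Lemma 6 applies again. By induction, with $x=x_S$ and $\Psi=\Psi^S$,

$$
\Psi(x)\le\min\Psi+\Delta_S,\qquad\Psi(x)\le\Phi^*+\Delta_0.\tag{9}
$$

The second inequality holds because $V$ never increases.

**Stationarity.** By (6) and the definition of $w$,

$$
\Psi(w)\le\Psi_x(w)+\tfrac L2\|w-x\|^2\le\Psi(x)-\tfrac L2\|w-x\|^2.\tag{10}
$$

Thus $\|w-x\|^2\le2\Delta_S/L$. Put $\tilde c=c(x)+\nabla c(x)^\top(w-x)$. Every term other than $h$ is finite everywhere, so the subdifferential sum rule applies in step 4. It gives $\mu\in\partial\varphi(\tilde c)$, $\zeta\in\partial h(w)$ and $g_s\in G$ with

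$$
\nabla f(x)+\zeta+\nabla c(x)\mu+\sum_{s=1}^S\rho_sg_s+2L(w-x)=0 .
$$

Let $r=\nabla f(w)+\zeta+\nabla c(w)\mu$. Since $\|\mu\|_1\le2\Lambda$ and $S\ge S_0$,

$$
\Big\|r+\sum_s\rho_sg_s\Big\|\le3L\|w-x\|\le\sqrt{18L\Delta_S}\le\frac\rho{4\sqrt k}.
$$

By (3), the vector on the left lies in $\frac\rho2G$. So does $-\sum_s\rho_sg_s$. Hence $r\in\rho G$.

**Feasibility and objective value.** By (9) and (10), $P(w)\le\Phi^*+\Delta_0$. Then (8) gives $\nu(w)\le\Delta_0/\Lambda$ and $|\Phi(w)-\Phi^*|\le\Delta_0$, where $\Delta_0=LR^2/(4T^2)$.

The vector $\mu$ attains the maximum defining $\varphi(\tilde c)$. Thus $\mu_j>0$ implies $\tilde c^j\ge0$, and convexity then gives $c^j(w)\ge0$. Consequently,

$$
\operatorname{dist}_\infty\big(c(w),\mathcal N_{\mathbb R^m_+}(\mu)\big)=\nu(w).
$$

**Cost and location.** The parameter $t$ of Descent equals $2T8^{-j/2}$ in step 2 and $8T2^{-s/2}$ in step 3. Also, $J=\mathcal O(\log 2T)$. Summing the bounds of Lemma 6 gives $\mathcal O(T+\sqrt{kT}+S)$ rounds.

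In every call, $D\le R$ and $\Delta\le LR^2$, so $\gamma^2=D\sqrt{\Delta/L}\le R^2$. Evaluation points lie within $\gamma$ of some $U_s$. Since $\sum_sD_s\le4R/3$ and $\|w-x\|\le R$, the location claim follows from (3). ∎

### A.2 Proof of Theorem 3

Use the cube and $k=T$. By Theorem 2, stationarity holds whenever $T\ge\max\{1,(LR/\epsilon_1)^{2/5}\}$.

For (a), also require $T^2\ge LR^2/(4\Lambda\epsilon_2)$, and take $S=S_0$.

For (b), require instead $T^2\ge4LR^2/(\Lambda\eta)$, so that $\rho R\le\Lambda\eta/4$. We have $N(\hat w-x_{s-1})\le2R+4R/3$ for every $s$. Therefore

$$
\Psi(\hat w)\le\Phi(\hat w)+2\rho R\le\Phi^*+\tfrac32\Lambda\eta\le\Psi(w)+\tfrac32\Lambda\eta .
$$

Write $\nu=\nu(w)$ and $\lambda=\nu/(\nu+\eta)$. Since $(1-\lambda)\nu=\lambda\eta$, the point $w'=(1-\lambda)w+\lambda\hat w$ is feasible. The penalty vanishes at $w'$ and $\hat w$, and the remaining part of $\Psi$ is convex. Hence

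$$
\Psi(w')\le(1-\lambda)\big(\Psi(w)-2\Lambda\nu\big)+\lambda\Psi(\hat w)\le\Psi(w)-\tfrac12\lambda\Lambda\eta .
$$

By (9) and (10), $\lambda\le2\Delta_S/(\Lambda\eta)\le1/8$. It follows that $\nu=\lambda\eta/(1-\lambda)\le3\Delta_S/\Lambda\le8^{-S}\eta$. Taking $S=\max\{S_0,\lceil\log_8(\eta/\epsilon_2)\rceil\}$ proves (b). ∎

### A.3 Verification of Remark 4

By (8), the minimizers of $P$ are exactly the solutions of (1). A closed convex function with a nonempty bounded set of minimizers has compact sublevel sets. It remains to check that smoothness is used only within $3R$ of $\{P\le\Phi^*+\Delta_0\}$.

In steps 1 and 2, all relevant points lie within $3R$ of $w^*$. In stage $s$, the current point $x$ belongs to the sublevel set. Both the evaluation point and the updated point differ from $x$ by at most

$$
\alpha(4\sqrt kD_s+\gamma)\le4\sqrt{k\Delta_s/L}+R\le3R .
$$

In step 4, suppose that $\|w-x\|>R$. By convexity, the point of $[x,w]$ at distance $R$ from $x$ has regularized model value at most $\Psi(x)$. It therefore satisfies (10), contradicting (9) because $\Delta_S<LR^2/2$. ∎

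## B Proofs of the results in Section 4

### B.1 Proof of Lemma 5

Translate and rescale so that $o=0$ and $\gamma=8$. Then $M>4D^2+8\sqrt kD$.

Suppose that some $u\in U$ satisfies $\langle b_j,z_j-u\rangle\ge8$ at every proposal. The projection inequality gives the same bound at all other indices. We derive conflicting estimates for $\int\pi_M$.

**Upper estimate.** Each $\pi_j$ is log-concave. The halfspace $\{v:\langle b_j,v-z_j\rangle\ge0\}$ carries at least a $1/e$ fraction of $\pi_{j-1}$, and $\ell_j\ge1$ there. Hence

$$
\int\pi_M\le\big(1-e^{-1}(1-e^{-1})\big)^M\le e^{-M/4}.\tag{11}
$$

**A comparison distribution.** By (2), $u=u'+u''$ with $\|u'\|\le D$ and $\|u''\|_{Q^\circ}\le\sqrt kD$. We construct a symmetric random vector $X$ with covariance at most $4I$ such that the law $\omega$ of $u+X$ satisfies

$$
\mathrm{KL}(\omega\,\|\,\pi_0)\le\tfrac12D^2+\sqrt kD.\tag{12}
$$

For the cube, take $X\sim\pi_0$. Its coordinates are independent and symmetric. Splitting the integrals at $1$ bounds their variance by

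$$
\frac{1/3+5e^{-1/2}}{2e^{-1/2}}<4 .
$$

The function $H$ is $1$-Lipschitz in $\ell_1$ and has a $1$-Lipschitz gradient in $\ell_2$. Symmetry gives $\mathbb E\nabla H(X)=0$. Thus

$$
\mathrm{KL}(\omega\,\|\,\pi_0)=\mathbb E[H(X+u)-H(X)]\le\tfrac12\|u'\|^2+\|u''\|_1,
$$

which proves (12).

For other admissible $Q$, take $X$ standard Gaussian. Put $C=\sqrt kD\,Q^\circ$ and $Z=\int e^{-H}$. Expanding the squared distance and applying Vitale's inequality gives

$$
\log\frac Z{(2\pi)^{d/2}}=\log\mathbb E\exp\max_{a\in C}\big(\langle a,X\rangle-\tfrac12\|a\|^2\big)\le\sqrt kD .
$$

Since $u''\in C$, we have $H(u+X)\le\frac12\|u'+X\|^2$. Therefore

$$
\mathrm{KL}(\omega\,\|\,\pi_0)=\mathbb EH(u+X)-\frac d2+\log\frac Z{(2\pi)^{d/2}}\le\tfrac12\|u'\|^2+\sqrt kD,
$$

and (12) holds again.

**Lower estimate.** The assumed margins give $\ell_j(u+X)\le[\langle b_j,X\rangle]_+/8$. By symmetry and the covariance bound, this has expectation at most $1/8$. Jensen's inequality now yields

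$$
-\log\int\pi_M\le\mathrm{KL}(\omega\,\|\,\pi_0)+\sum_j\mathbb E\,\ell_j(u+X)\le\tfrac12D^2+\sqrt kD+\frac M8 .
$$

Together with (11), this gives $M\le4D^2+8\sqrt kD$, a contradiction. ∎

### B.2 Proof of Lemma 6

The parameters satisfy $L\alpha\gamma^2\le LD^2/t^2=\Delta$. At an update, the new point $x^+$ lies in $U$ and satisfies $\|x^+-y\|\le\alpha\gamma$. By (6),

$$
\Psi(x^+)\le V-\alpha\Delta+\tfrac L2\alpha^2\gamma^2\le V-\alpha\Delta/2 .
$$

Thus $\Psi(x)\le V$ is preserved. Since $V\ge\min\Psi$, there are at most $16/\alpha$ updates. There are at most $M=\mathcal O(1+t+\sqrt{kt})$ replies, which proves the round bound.

Suppose that $V>\min\Psi+\Delta$ at termination, and hence throughout. Let $u\in U$ minimize $\Psi$. In every round,

$$
\Psi_y((1-\alpha)x+\alpha u)\le(1-\alpha)V+\alpha\Psi(u)\le V-\alpha\Delta .
$$

So $u\in W$, and the loop ends only when Cut stops. By the projection inequality, every reply $b$ satisfies $\langle b,z-u\rangle\ge\|z-v\|>\gamma$. This contradicts Lemma 5. ∎

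## C Proofs of the results in Section 5

### C.1 Proof of Theorem 7

For $(y,a)=\mathrm{Step}_s(z)$, the Lipschitz bound on $F$ gives

$$
\|a\|\le3L\|z-y\|,\qquad\langle a,z-y\rangle\ge L\|z-y\|^2\ge\frac{\|a\|^2}{9L}.\tag{13}
$$

**The certificate.** Suppose that some $v\in U_s$ satisfies $\langle a_j,y_j-v\rangle\ge\Delta_s$ for every proposal of stage $s$. Then each $a_j\ne0$, and

$$
\langle a_j,z_j-v\rangle\ge\frac{\|a_j\|^2}{9L}+\Delta_s\ge\gamma_s\|a_j\| .
$$

This contradicts Lemma 5. By the minimax theorem, the weights of step 3 therefore satisfy

$$
\sum_jp_j\langle a_j,y_j-v\rangle\le\Delta_s\qquad\text{for all }v\in U_s.\tag{14}
$$

**An invariant.** Put $u_1=z^*$ and $u_s=x_{s-1}$ for $s\ge2$. We claim that, for $1\le s\le S+1$,

$$
\langle a,y-u_s\rangle\ge\tfrac12\rho_sN(y-x_{s-1})-\Delta_{s-1}\qquad\text{whenever }a\in A_s(y).\tag{15}
$$

For $s=1$, monotonicity of $A$ and the subgradient inequality give

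$$
\langle a,y-z^*\rangle\ge\rho_1\big(N(y-x_0)-N(z^*-x_0)\big).
$$

This proves (15), because $\rho_1N(z^*-x_0)\le\rho_1R=\Delta_0$.

Assume (15) for some $s\le S$. Use $v=u_s\in U_s$ in (14). Convexity of $N$ gives

$$
\tfrac12\rho_sN(x_s-x_{s-1})\le\Delta_{s-1}+\Delta_s=\tfrac98\rho_sD_s .
$$

Hence $N(x_s-x_{s-1})\le3D_s$, and $U_s$ contains the $N$-ball of radius $D_s$ about $x_s$.

Let $\bar a=\sum_jp_ja_j$. By monotonicity,

$$
\theta:=\sum_jp_j\langle a_j,y_j-x_s\rangle=\tfrac12\sum_{i,j}p_ip_j\langle a_i-a_j,y_i-y_j\rangle\ge0 .
$$

Inequality (14) reads $\theta+\langle\bar a,x_s-v\rangle\le\Delta_s$. Letting $v$ range over the ball about $x_s$ gives

$$
\theta\le\Delta_s,\qquad|\langle\bar a,\xi\rangle|\le\frac{\Delta_s}{D_s}N(\xi)=\tfrac14\rho_{s+1}N(\xi)\quad\text{for all }\xi .
$$

For any $a\in A_s(y)$, monotonicity now implies

$$
\langle a,y-x_s\rangle\ge\sum_jp_j\langle a_j,y-y_j\rangle=\langle\bar a,y-x_s\rangle-\theta\ge-\tfrac14\rho_{s+1}N(y-x_s)-\Delta_s .
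$$

Passing from $A_s$ to $A_{s+1}$ adds exactly $\rho_{s+1}N(y-x_s)$ to the left side. This proves (15) for $s+1$.

**The output.** For $(y,a)=\mathrm{Step}_{S+1}(x_S)$, (13) and (15) give

$$
\frac{\|a\|^2}{9L}\le\langle a,x_S-y\rangle\le\Delta_S .
$$

Thus $\|a\|\le\rho/(4\sqrt k)$, so $a\in\frac\rho2G$. Write $a=r+\sum_s\rho_sg_s$ with $r\in A(y)$ and $g_s\in G$. Then $r\in\rho G$.

**Cost and location.** We have $(4D_s/\gamma_s)^2=2304\cdot2^{-s}T$. Summing the values of $M$ gives $\mathcal O(T+\sqrt{kT}+S_0)=\mathcal O(T+k)$ evaluations.

Since $N(x_s-x_{s-1})\le3D_s$ and $\gamma_s\le R$, every point $z$ passed to Step is within $\mathcal O(\sqrt kR)$ of $x_0$. For its associated point $y$, (13) and (15) give

$$
L\|z-y\|^2\le3L\|z-y\|\,\|z-u_s\|+LR^2 .
$$

Hence $\|z-y\|\le3\|z-u_s\|+R$, which proves the location claim. ∎

### C.2 Proof of Corollary 8

The KKT operator

$$
\mathcal T(w,\mu)=\big(\nabla f(w)+\partial h(w)+\nabla c(w)\mu,\ \mathcal N_{\mathbb R^m_+}(\mu)-c(w)\big)
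$$

is maximal monotone (see [1, Appendix A]). For any $(\bar w,\bar\mu)$, the optimality condition of (7) shows that $\mathcal J=(I+\beta\mathcal T)^{-1}$ maps $(\bar w,\bar\mu)$ to $(w,[\bar\mu+\beta c(w)]_+)$, where $w$ solves (7).

The map $F=I-\mathcal J$ is monotone, is $1$-Lipschitz, and vanishes at $(w^*,\mu^*)$. Apply Theorem 7 with $B=0$, the cube, and $k=T=\max\{1,(R/(\beta\epsilon))^{2/3}\}$. It gives $y$ with $\|F(y)\|_\infty\le\beta\epsilon$. Since $F(y)/\beta\in\mathcal T(\mathcal Jy)$, the pair $\mathcal Jy$ is $(\epsilon,\epsilon)$-optimal. ∎

## D Proof of Theorem 9

**The instances.** Let $p=T+1$, $a=R/\sqrt p$ and $\delta=a/(4p)$. For orthonormal vectors $v_1,\dots,v_p$, define

$$
y_0=a,\qquad y_i=\langle v_i,w\rangle,\qquad\tau_i=y_{i-1}-y_i-\delta,\qquad e_i=[\tau_i]_+\quad(1\le i\le p).
$$

Put $\phi_1=\frac14\sum_{i\text{ odd}}e_i^2$ and $\phi_2=\frac14\sum_{i\text{ even}}e_i^2$. Both functions are convex with $1$-Lipschitz gradients. Both vanish at $w^*=a\sum_iv_i$, which has norm $R$.

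For (a), take $f_j=\frac L2\phi_j$ for $j=1,2$.

For (b), take $c_j=\frac L{2\Lambda}\phi_j$ for $j=1,2$. Then $(w^*,0)$ is a KKT pair.

For (c), take $F=\frac L2(I-\Sigma)$, where

$$
\Sigma(w)=av_1+\sum_{i=2}^p[y_{i-1}-\delta]_+v_i .
$$

The map $\Sigma$ is nonexpansive. Its fixed point $\sum_i(a-(i-1)\delta)v_i$ has norm at most $R$.

For (d), add a coordinate $w_0$, put $\kappa=R/(4pR')$, and take $f=\frac L4\phi_3$, where

$$
\phi_3=\tfrac12\operatorname{dist}\big((\tau,w_0),\mathcal C\big)^2,\qquad\mathcal C=\{(\tau',s):\|[\tau']_+\|\le\kappa s\}.
$$

The set $\mathcal C$ is a closed convex cone, so $\phi_3$ is convex with a $4$-Lipschitz gradient. It vanishes at $(w^*,0)$. It depends on $\tau$ only through $e$, because

$$
2\phi_3=\min_{s\ge0}\big\{[\|e\|-\kappa s]_+^2+(w_0-s)^2\big\}.
$$

Call $e_i$, or the $i$th term of $\Sigma$, the $i$th *link*. If $|y_i|<\delta/2$ for all $i>j$, then links $j+2,\dots,p$ vanish near $w$. We next show that the output can be forced to satisfy $|y_p|<\delta/2$.

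**Class D.** Place the vectors $v_i$ in $\mathbb R^{2p}$, and regard the output as query number $p$. After query $t$, choose $v_t$ orthogonal to $v_1,\dots,v_{t-1}$ and to the first $t$ queries. This imposes at most $2t-1$ linear conditions. At query $t$ we have $y_i=0$ for all $i\ge t$, so the answer depends only on $v_1,\dots,v_t$. The answers are therefore consistent with the final instance, and the output has $y_p=0$.

**Class R.** Choose $v_1,\dots,v_p$ as uniformly random distinct coordinate vectors in $\mathbb R^d$. Simulate the method with all links of index greater than $t$ set to zero during round $t$. Each point in this simulation is determined by the random seed and $v_1,\dots,v_j$, where:

- $j=t$ for the round-$t$ points of the client holding link $t$ in (a) or (b);
- $j=t-1$ for the other client, and for the single round-$t$ point in (c) or (d);
- $j=p-1$ for the output.

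Call the point *good* if $|y_i|<\delta/2$ for all $i>j$. A point of norm at most $\bar R$ has at most $4\bar R^2/\delta^2$ entries of magnitude at least $\delta/2$. It thus fails to be good with probability at most $4p\bar R^2/(\delta^2(d-p))$. There are at most $2ET+1$ points, so for large $d$ all are good with probability at least $1/2$.

At a good point the simulated and true answers agree. For the holder of link $t$, this uses the fact that link $t+1$ belongs to the other client. The two runs therefore coincide on this event. Averaging gives a fixed instance on which $|y_p|<\delta/2$ with probability at least $1/2$.

**The residuals.** If $|y_p|<\delta/2$, telescoping gives $\sum_ie_i\ge a-y_p-p\delta\ge a/2$. Therefore

$$
\max_ie_i\ge\frac a{2p},\qquad\|e\|\ge\frac R{2p}.\tag{16}
$$

In both constructions, the span of the $v_i$ is supported on at most $2p$ coordinates.

(a) With $e_{p+1}=0$, we have $\langle v_i,\nabla f\rangle=\frac L4(e_{i+1}-e_i)$. By (16), the absolute values of these $p$ numbers sum to at least $La/(8p)$. Hence $\|\nabla f\|\ge LR/(8p^2)$, and

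$$
\|\nabla f\|_q\ge(2p)^{1/q-1/2}\,\frac{LR}{8p^2}.
$$

(b) By (16), $\max\{\phi_1,\phi_2\}\ge\|e\|^2/8\ge R^2/(32p^2)$. Thus $\nu(w)\ge LR^2/(64\Lambda p^2)$.

(c) Let $\bar v=\sum_iv_i$. Then

$$
\langle\bar v,\Sigma(w)-w\rangle\ge a-(p-1)\delta-y_p\ge a/2 .
$$

For the exponent $q'$ conjugate to $q$, we have $\|\bar v\|_{q'}\le(2p)^{1/2-1/q}\sqrt p$. Hölder's inequality gives $\|F(w)\|_q\ge(2p)^{1/q-1/2}LR/(4p)$.

(d) By (16), $\kappa|w_0|\le\kappa R'\le\|e\|/2$. The function $(\tau',s)\mapsto\|[\tau']_+\|-\kappa s$ is $\sqrt2$-Lipschitz and nonpositive on $\mathcal C$, so $\phi_3\ge\|e\|^2/16$. Raising $w_0$ to $\|e\|/\kappa$ makes $\phi_3$ zero and changes $w_0$ by at most $3\|e\|/(2\kappa)$. Convexity then gives

$$
\Big|\frac{\partial\phi_3}{\partial w_0}\Big|\ge\frac{\kappa\|e\|}{24}\ge\frac{R^2}{192\,R'p^2}.
$$

Since $p\le2T$, all four bounds follow. ∎
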